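# Regret Implies Calibration in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Derr and Williamson proved that scaled regret gambles and calibration gambles dominate the same gambles, up to a closure. Their duality assumes a scoring function with convex superprediction set and, separately, a real-valued identification function. We show that the identification function need not be assumed. For a continuous scoring function with convex superprediction set and forecasts in $\mathbb R^d$, we construct an identification function with $d$ components at every interior admissible forecast outside a meagre set. Its calibration gambles dominate all available gambles, without closure, almost everywhere for a chosen reference measure. The property may be set-valued, and the scoring function need not be differentiable or convex in the forecast. We also determine exactly the interior admissible forecasts at which the calibration gambles are continuous and dominate pointwise.

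**Keywords:** Calibration, Regret, Elicitability, Identifiability, Game-Theoretic Probability

## 1 Introduction

A forecast can be tested by betting against it. Derr and Williamson (2024) call a gamble *available* if its expectation is non-positive under every distribution compatible with the forecast. They describe the available gambles in two ways, by differences of losses and by multiples of an identification function. When a property has both descriptions, the two agree. This is their duality of calibration and regret.

In practice one often starts with a loss alone. **Does a loss already determine calibration gambles that are as strong as its regret gambles?** For continuous, single-valued, real properties that are nowhere locally constant, identification functions were constructed by Lambert et al. (2008) and Steinwart et al. (2014). Their arguments use the order of the real line, and their equivalence fails for vector-valued properties (Frongillo and Kash, 2015). Recent work on e-variables removes the closure, but takes the identification function as given (Clerico, 2024; Larsson et al., 2025). **At which vector-valued forecasts do such calibration gambles exist?**

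**Warm-Up.** For the squared loss, the regret of $\gamma$ against $c$ is $(c-\gamma)(2y-\gamma-c)$. Rescaling and letting $c\to\gamma$ gives the calibration gambles $\alpha(y-\gamma)$.

Now take the absolute loss on the outcomes $\{0,1,2\}$. A forecast $\gamma\in(0,1)$ asserts the equation $\phi(\{0\})=1/2$, so calibration gambles exist again. The forecast $\gamma=1$ asserts two inequalities, which no equation can replace. We prove that this picture is general: a typical $d$-dimensional forecast asserts exactly $d$ equations and nothing else.

### 1.1 Paper Outline

Section 2 fixes the setting. Section 3 states the results, shows their limits by examples, and gives the proofs. Section 4 compares them with earlier work.

**Contributions.**

1. We prove the duality of calibration and regret at generic forecasts in every dimension, without assuming identifiability and without a closure on the calibration side (Theorem 4).
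2. For a fixed forecast, we give necessary and sufficient conditions for the duality to hold with continuous calibration gambles (Theorem 5). One of them is a dimension count.
3. For finitely many outcomes, we bound the exceptions by dimension $d-1$, which is sharp (Corollary 6). We also show that a loss gradient of full rank always identifies the property (Corollary 7).

### 1.2 Clarification of Terms and Scope

We restrict the setting of Derr and Williamson to continuous losses on compact subsets of $\mathbb R^d$. A property is the full set of minimizers of the expected loss, and it is defined on all distributions. *Generic* means outside a countable union of compact nowhere dense sets. We make no new claim about forecasts that are dominated or lie on the boundary of the admissible set.

## 2 Formal Setup

Let $\mathcal Y$ be compact and metrizable. Gambles are elements of $C(\mathcal Y)$, with supremum norm $\|\cdot\|$. The finite signed Borel measures form $\operatorname{ca}(\mathcal Y)$, with total variation norm $\|\cdot\|_{\mathrm{TV}}$, and $\langle\phi,g\rangle=\int g\,d\phi$.

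The set $\Delta$ of probability measures carries the weak\* topology, in which it is compact. We metrize it by
$$\rho(\phi,\psi)=\sum_{n\ge1}2^{-n}|\langle\phi-\psi,g_n\rangle|\le\|\phi-\psi\|_{\mathrm{TV}},$$
where $(g_n)$ is dense in the unit ball of $C(\mathcal Y)$. Since $\rho$ comes from a norm, $\rho$-neighbourhoods of convex sets are convex. A *polytope* $P$ is the convex hull of finitely many points, and $\operatorname{ri}P$ is its relative interior.

Fix any $\mu\in\Delta$ with full support. The convex set $\Delta_\mu=\{\phi\in\Delta:\phi\ll\mu\}$ is dense in $\Delta$. It equals $\Delta$ when $\mathcal Y$ is finite.

Let $d\ge1$, let $\mathcal V\subset\mathbb R^d$ be compact, and let $\ell:\mathcal Y\times\mathcal V\to\mathbb R$ be continuous. Write $\ell_c=\ell(\cdot,c)$ and $M=\max|\ell|$. The property, its level sets and the available gambles are
$$\Gamma(\phi)=\operatorname*{argmin}_{c\in\mathcal V}\langle\phi,\ell_c\rangle,\qquad F_c=\{\phi\in\Delta:c\in\Gamma(\phi)\},$$
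$$\mathcal G_c=\{g\in C(\mathcal Y):\langle\phi,g\rangle\le0\text{ for all }\phi\in F_c\}.$$
The graph of $\Gamma$ is closed, and each $F_c$ is closed and convex. The following assumption is in force throughout Section 3.

**Assumption 1 (Convex Superprediction Set).** The map $c\mapsto\ell_c$ is injective, and
$$\operatorname{spr}(\ell)=\{h\in C(\mathcal Y):h\ge\ell_c\text{ for some }c\in\mathcal V\}$$
is convex.

By compactness, $c\mapsto\ell_c$ is then a homeomorphism onto its image. A forecast $c$ is *admissible* if $\ell_{c'}\le\ell_c$ implies $c'=c$. We write $\mathcal V_0$ for the interior, in $\mathbb R^d$, of the set of admissible forecasts.

Convexity of $\operatorname{spr}(\ell)$ is the hypothesis of Derr and Williamson. It holds for losses that are convex in the forecast on a convex $\mathcal V$. It also holds for all single-valued properties.

**Proposition 2 (Unique Minimizers Suffice).** *Suppose every $\Gamma(\phi)$ is a singleton and every $F_c$ is non-empty. Then Assumption 1 holds, and $\mathcal V_0$ is the interior of $\mathcal V$.*

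We will use the known description of available gambles by regret.

**Theorem 3 (Derr and Williamson, 2024).** *Under Assumption 1, if $F_\gamma\neq\emptyset$, then*
$$\mathcal G_\gamma=\operatorname{cl}\{g\in C(\mathcal Y):g\le\beta(\ell_\gamma-\ell_c)\text{ for some }\beta\ge0,\ c\in\mathcal V\}.$$
*The closure may be taken weakly or in norm.*

Appendix A gives short proofs of both statements.

## 3 Characterization of Available Gambles

### 3.1 Characterizing Available Gambles of Generic Forecasts

**Theorem 4 (Regret Implies Calibration).** *There is a countable union $Z$ of compact nowhere dense subsets of $\mathbb R^d$ with the following property. For every $\gamma\in\mathcal V_0\setminus Z$ there is a bounded measurable $\nu_\gamma:\mathcal Y\to\mathbb R^d$ such that*
$$\gamma\in\Gamma(\phi)\iff\langle\phi,\nu_\gamma\rangle=0\qquad\text{for all }\phi\in\Delta_\mu,\tag{1}$$
*and*
$$\mathcal G_\gamma=\{g\in C(\mathcal Y):g\le\alpha\cdot\nu_\gamma\ \ \mu\text{-almost everywhere, for some }\alpha\in\mathbb R^d\}.\tag{2}$$

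Availability in (2) refers to the whole level set, including distributions singular to $\mu$. By Theorem 3, the right side of (2) is also the closure of the gambles dominated by scaled regret gambles. So the duality holds with no identification function among the hypotheses.

### 3.2 Characterizing Available Gambles of a Fixed Forecast

Let $k(\gamma)$ be the codimension of $\operatorname{span}F_\gamma$ in $\operatorname{ca}(\mathcal Y)$. It counts the independent linear equations that hold on the level set. Let $\mathcal T_\gamma$ be the set of uniform limits of sequences $\beta_n(\ell_\gamma-\ell_{c_n})$ with $\beta_n\ge0$ and $c_n\to\gamma$.

**Theorem 5 (Exact Duality of Calibration and Regret).** *Let $\gamma\in\mathcal V_0$. Then $k(\gamma)\le d$, and the following are equivalent.*

- *(a) There is $\nu_\gamma\in C(\mathcal Y)^d$ with $\mathcal G_\gamma=\{g\in C(\mathcal Y):g\le\alpha\cdot\nu_\gamma\text{ for some }\alpha\in\mathbb R^d\}$.*
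- *(b) $F_\gamma$ is the intersection of $\Delta$ with a linear subspace.*
- *(c) $k(\gamma)=d$.*
- *(d) For every $\phi\in F_\gamma$, $\operatorname{dist}_{\mathrm{TV}}(\phi,F_c)\to0$ as $c\to\gamma$.*
- *(e) $\mathcal T_\gamma$ is a linear space of dimension $d$.*

*In that case $\nu_\gamma$ can be chosen so that $F_\gamma=\{\phi\in\Delta:\langle\phi,\nu_\gamma\rangle=0\}$ and $\mathcal T_\gamma=\{\alpha\cdot\nu_\gamma:\alpha\in\mathbb R^d\}$.*

The central implication is (c)$\Rightarrow$(b). Once a level set satisfies $d$ independent equations, it contains every distribution that solves them.

**Corollary 6 (Finitely Many Outcomes).** *Let $\mathcal Y$ be finite. The loss vectors $\ell_\gamma$ of those $\gamma\in\mathcal V_0$ that violate (a)–(e) lie in countably many Lipschitz images of $\mathbb R^{d-1}$. In particular, they form a set of Hausdorff dimension at most $d-1$.*

**Corollary 7 (Gradients Identify).** *Suppose the partial derivatives of $c\mapsto\ell_c\in C(\mathcal Y)$ exist at $\gamma\in\mathcal V_0$ and are linearly independent. Then (a)–(e) hold with $\nu_\gamma=\nabla\ell_\gamma$. Hence, for every $\phi\in\Delta$, if $\gamma$ is a stationary point of $c\mapsto\langle\phi,\ell_c\rangle$, it is a global minimizer.*

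Three examples show that the qualifications in Theorem 4 are needed.

**Example 1 (The Exceptional Set).** Let $\mathcal Y=\{0,1,2\}^d$, $\mathcal V=[0,2]^d$ and $\ell(y,c)=\sum_i|y_i-c_i|$. The loss is convex in $c$. Its values at opposite corners of the cube sum to $2d$, and its values at the corners determine $c$. So Assumption 1 holds and every forecast is admissible.

Let $\gamma_1=1$. Choose $\phi'$ on $\{0,1,2\}^{d-1}$ whose marginals have medians $\gamma_2,\dots,\gamma_d$. Then $F_\gamma$ contains $\delta_1\otimes\phi'$ and $\frac12(\delta_0+\delta_1)\otimes\phi'$. It does not contain their linear combination $\delta_0\otimes\phi'$. Thus (b) fails on a set of dimension $d-1$.

**Example 2 (The Reference Measure).** Let $\mathcal Y=\mathcal V=[0,1]$ and $\ell(y,c)=|y-c|$. Then $\frac12(\delta_\gamma+\phi)\in F_\gamma$ for all $\phi\in\Delta$, so $k(\gamma)=0$. Condition (a) therefore fails at every $\gamma\in\mathcal V_0=(0,1)$. Theorem 4 still applies, and for Lebesgue measure it gives $\nu_\gamma(y)=\operatorname{sign}(y-\gamma)$.

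**Example 3 (Convexity).** Let $|\mathcal Y|=3$. Let $q:[0,\pi]\to\Delta$ parametrize a small half circle around the uniform distribution $u$, and put $\ell(y,c)=|\delta_y-q(c)|^2$. The loss is smooth and every forecast is admissible. For $\gamma\in(0,\pi)$, the level set is the part in $\Delta$ of the ray from $u$ through $q(\gamma)$. It ends at the interior point $u$, so (1) fails at every such $\gamma$. Convexity of $\operatorname{spr}(\ell)$ therefore cannot be dropped.

### 3.3 Proving the Characterizations

We first show that a level set which is stable under changes of the forecast is cut out by equations (Section 3.4). We then replace $\Gamma$ by a single-valued map (Section 3.5) and count the equations by a degree argument (Section 3.6).

We use two groups of standard facts.

- If a continuous convex function on $C(\mathcal Y)$ is minimized over a convex set at $h_0$, it has a subgradient $m$ at $h_0$ with $\langle m,h-h_0\rangle\ge0$ on that set. Subdifferentials of continuous convex functions add (Zălinescu, 2002, Chapter 2).
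- The Brouwer degree of a map on a ball is invariant under homotopies that avoid the target on the boundary. If the degree is non-zero, all uniformly close maps attain all nearby targets. By Borsuk's theorem, an odd map without boundary zeros has odd degree at $0$ (Deimling, 1985, Chapter 1).

### 3.4 Stable Level Sets Are Cut Out by Equations

Fix $\gamma\in\mathcal V_0$. The first lemma combines a perturbation in the spirit of Arrow et al. (1953) with Brouwer's fixed point theorem.

**Lemma 8 (Level Sets Are Rich).** *There is $\tau\in(0,1)$ such that, for all $c$ in a neighbourhood of $\gamma$ and all $\xi\in\Delta$, some $\psi\in F_c$ satisfies $\psi\ge\tau\xi$.*

*Proof.* Let $B\subset\mathcal V_0$ be a closed ball with centre $\gamma$ and radius $r>0$. For $b\in B$ and $t>0$, put
$$J_b(h)=\max_y\,(h-\ell_b)(y)+t\langle\xi,h\rangle+t\langle\mu,e^h\rangle.$$
This function is continuous and non-decreasing. It is strictly convex because $\mu$ has full support. So it has a unique minimizer on $\operatorname{spr}(\ell)$, of the form $\ell_{\kappa(b)}$. Uniqueness and compactness make $\kappa:B\to\mathcal V$ continuous.

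Comparing with $h=\ell_b$ gives
$$\max_y\,(\ell_{\kappa(b)}-\ell_b)(y)\le t(2M+e^M).$$
By admissibility, $\max_y(\ell_c-\ell_b)(y)$ has a positive minimum on the compact set $\{(b,c)\in B\times\mathcal V:|b-c|\ge r/2\}$. We can therefore fix $t$, independently of $\xi$, so that $|\kappa(b)-b|<r/2$ on $B$.

Let $|c-\gamma|\le r/2$. The map $b\mapsto c+b-\kappa(b)$ sends $B$ into itself, and a fixed point $b$ satisfies $\kappa(b)=c$. The optimality condition for $J_b$ gives a measure
$$m=\pi+t\xi+te^{\ell_c}\mu\quad\text{with}\quad\langle m,\ell_{c'}-\ell_c\rangle\ge0\text{ for all }c'\in\mathcal V.$$
Here $\pi$ is a subgradient of the maximum, so $\pi\in\Delta$. Take $\psi=m/m(\mathcal Y)$ and $\tau=t/(1+t+te^M)$. ∎

Suppose $h\in\mathcal G_\gamma$ and $h\ge-\varepsilon$ with $\varepsilon\geq0$. Taking $\xi=\delta_y$ in Lemma 8 gives $0\ge\langle\psi,h\rangle\ge\tau h(y)-\varepsilon$. Thus
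$$h\in\mathcal G_\gamma,\quad h\ge-\varepsilon\quad\Longrightarrow\quad\|h\|\le\varepsilon/\tau.\tag{3}$$

**Lemma 9 (Nearby Comparators Suffice).** *For $c\in\mathcal V$ and $t\in(0,1]$ there is $c_t\in\mathcal V$ with*
$$\ell_\gamma-\ell_{c_t}\ge t(\ell_\gamma-\ell_c)\qquad\text{and}\qquad\|\ell_\gamma-\ell_{c_t}\|\le2Mt/\tau.$$
*In particular, $c_t\to\gamma$ as $t\to0$.*

*Proof.* Convexity of $\operatorname{spr}(\ell)$ gives $c_t$ with $\ell_{c_t}\le(1-t)\ell_\gamma+t\ell_c$. The gamble $\ell_\gamma-\ell_{c_t}$ is available and at least $-2Mt$. Now apply (3). ∎

**Lemma 10 (Stability Gives Equations).** *Let $S\subseteq F_\gamma$. Suppose that $\operatorname{dist}_{\mathrm{TV}}(\phi,F_c)\to0$ as $c\to\gamma$, for each $\phi\in S$. Then every $w\in\operatorname{span}S$ satisfies*
$$\langle w,\ell_\gamma-\ell_c\rangle=o(\|\ell_\gamma-\ell_c\|)\qquad\text{as }c\to\gamma,\tag{4}$$
*and $\Delta\cap\operatorname{span}S\subseteq F_\gamma$.*

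*Proof.* For $\phi\in S$ and $\psi\in F_c$ we have $\langle\phi,\ell_\gamma-\ell_c\rangle\le0\le\langle\psi,\ell_\gamma-\ell_c\rangle$. Hence
$$|\langle\phi,\ell_\gamma-\ell_c\rangle|\le\operatorname{dist}_{\mathrm{TV}}(\phi,F_c)\,\|\ell_\gamma-\ell_c\|,$$
and (4) follows by linearity. Now let $w\in\Delta\cap\operatorname{span}S$ and $c\in\mathcal V$. By Lemma 9 and (4),
$$t\langle w,\ell_\gamma-\ell_c\rangle\le\langle w,\ell_\gamma-\ell_{c_t}\rangle=o(t).$$
So $\langle w,\ell_\gamma-\ell_c\rangle\le0$ for all $c$, which means $w\in F_\gamma$. ∎

### 3.5 A Single-Valued Replacement for the Property

**Lemma 11 (Replacement).** *For $\gamma\in\mathcal V_0$ there is a continuous map $\Lambda:\Delta\to\mathcal V$ with convex fibres such that:*

1. *$\Lambda^{-1}(\gamma)=F_\gamma$;*
2. *for $c$ near $\gamma$, the fibre $\Lambda^{-1}(c)$ is non-empty, and its Hausdorff distance from $F_c$ in total variation tends to $0$ as $c\to\gamma$.*

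*Proof.* Lemma 8 with $\xi=\mu$ gives $\phi_0\in F_\gamma$ of full support. Put $\Psi(h)=\langle\phi_0,e^{h-\ell_\gamma}\rangle-1$. On $\operatorname{spr}(\ell)$ we have $\Psi(h)\ge\langle\phi_0,h-\ell_\gamma\rangle\ge0$. Hence $\Psi^2$ is non-decreasing and strictly convex there.

So $h\mapsto\langle\phi,h\rangle+\Psi(h)^2$ has a unique minimizer on $\operatorname{spr}(\ell)$, of the form $\ell_{\Lambda(\phi)}$. Again $\Lambda$ is continuous by uniqueness and compactness.

The derivative of $\Psi^2$ at $\ell_c$ is the non-negative measure $m_c=2\Psi(\ell_c)e^{\ell_c-\ell_\gamma}\phi_0$. Write $a_c=m_c(\mathcal Y)$. The first-order condition is necessary and sufficient, and it reads
$$\Lambda(\phi)=c\iff\frac{\phi+m_c}{1+a_c}\in F_c.\tag{5}$$
Thus the fibres are convex. Since $m_\gamma=0$, claim 1 holds.

As $c\to\gamma$ we have $a_c\to0$, and $m_c\le s_c\tau\phi_0$ for some numbers $s_c\to0$. By (5), every point of $\Lambda^{-1}(c)$ is within $2a_c$ of $F_c$.

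Conversely, let $c$ be so close to $\gamma$ that Lemma 8 applies and $s_c\le1$. Choose $\psi'\in F_c$ with $\psi'\ge\tau\phi_0$. For any $\psi\in F_c$, the measure
$$\phi=(1+a_c)\big((1-s_c)\psi+s_c\psi'\big)-m_c$$
lies in $\Delta$. It satisfies $\Lambda(\phi)=c$ by (5), and $\|\phi-\psi\|_{\mathrm{TV}}\le2s_c+2a_c$. ∎

### 3.6 Convex Fibres Are Rigid

In this subsection $\Lambda:\Delta\to\mathbb R^d$ is any continuous map with convex fibres, and $F=\Lambda^{-1}(\gamma)$. No loss is involved. The first lemma uses the approximate selection argument of Cellina (1969).

**Lemma 12 (Approximate Inverse).** *Let $D\subseteq\Delta$ be convex with closure $K$, and let $\gamma\in\operatorname{int}\Lambda(K)$. Then there are a closed ball $B$ with centre $\gamma$ and radius $r>0$, a polytope $P\subseteq D$, and a continuous $f:B\to P$ with $|\Lambda(f(z))-z|<r/2$ on $B$. Moreover, there is $\theta\in(0,1)$ such that*
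$$\text{for every }\xi\in\Delta\text{ there is }p\in P\text{ with }(1-\theta)p+\theta\xi\in F.\tag{6}$$
*In particular, $F\cap P\ne\emptyset$.*

*Proof.* Choose $B\subseteq\Lambda(K)$. Choose $\eta\in(0,1)$ so that $\rho(\phi,\psi)<\eta$ implies $|\Lambda(\phi)-\Lambda(\psi)|<r/4$.

For $b\in B$, let $U_b$ be the open $\eta$-neighbourhood of $K\cap\Lambda^{-1}(b)$ in $K$. It is convex, and $|\Lambda-b|<r/4$ on it. The compact set $\Lambda(K\setminus U_b)$ misses $b$. So some open ball $O_b$ around $b$, of radius less than $r/4$, satisfies $K\cap\Lambda^{-1}(O_b)\subseteq U_b$. By compactness there is $\delta>0$ such that the $\delta$-ball around any $z\in B$ lies in some $O_b$.

Since $\Lambda(D)$ is dense in $\Lambda(K)$, there are $\phi_1,\dots,\phi_n\in D$ such that the open $\delta$-balls around the points $\Lambda(\phi_i)$ cover $B$. Let $(w_i)$ be a subordinate partition of unity. Put $P=\operatorname{conv}\{\phi_1,\dots,\phi_n\}$ and $f(z)=\sum_iw_i(z)\phi_i$.

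Given $z\in B$, choose $O_b$ containing its $\delta$-ball. Every $\phi_i$ with $w_i(z)>0$ lies in $U_b$, and hence so does $f(z)$. Therefore $|\Lambda(f(z))-z|<r/4+r/4$.

Put $\theta=\eta/3$. The map $z\mapsto\gamma+z-\Lambda((1-\theta)f(z)+\theta\xi)$ sends $B$ into itself, and a fixed point gives (6). For the last claim take $\xi\in P$. ∎

The next proof adapts the homotopy from the classical derivation of invariance of domain from Borsuk's theorem. Convexity of the fibres takes the place of injectivity.

**Lemma 13 (Transversal Intersections Persist).** *Let $P\subseteq\Delta$ be a polytope and $\phi\in F\cap\operatorname{ri}P$. Let $E\subseteq\operatorname{span}(P-P)$ be a $d$-dimensional subspace with $(\phi+E)\cap P\cap F=\{\phi\}$. Then $(\psi+E)\cap P\cap F\ne\emptyset$ for all $\psi\in P$ near $\phi$.*

*Proof.* Choose a closed ball $C$ around $0$ in $E$ such that $\psi+C\subseteq P$ for all $\psi\in P$ near $\phi$. Define
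$$H_t(v)=\Lambda(\phi+v)-\Lambda(\phi-tv),\qquad v\in C,\ t\in[0,1].$$
Suppose $H_t(v)=0$. Then $\phi$ lies on a segment whose ends are in one fibre. That fibre is convex, so it is $F$, and hence $v=0$.

Thus the homotopy has no zero on $\partial C$. As $H_1$ is odd, $H_0=\Lambda(\phi+\cdot)-\gamma$ has odd degree. The uniformly close map $\Lambda(\psi+\cdot)-\gamma$ therefore has a zero in $C$. ∎

**Proposition 14 (Rigidity).** *Let $\gamma\in\operatorname{int}\Lambda(\Delta)$, and let $D\subseteq\Delta$ be convex and dense. Put $X=\operatorname{span}D$, $W=\operatorname{span}(F\cap D)$ and $k=\dim X/W$. Let $A:X\to X/W$ be the quotient map.*

1. *We have $k\le d$, the set $A(D)$ is bounded, and $0\in\operatorname{int}A(D)$. If $D=\Delta$, then $A$ is continuous on $\Delta$.*
2. *$F\cap D=W\cap D$ if and only if $k=d$.*
3. *If $k=d$, then $\operatorname{dist}_{\mathrm{TV}}(\phi,\Lambda^{-1}(c))\to0$ as $c\to\gamma$, for every $\phi\in F\cap D$.*

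*Proof.* Take $B$, $P$, $f$ and $\theta$ from Lemma 12.

*Step 1: the quotient map.* For $\xi\in D$ and $p$ as in (6),
$$A\xi=-\tfrac{1-\theta}{\theta}\,Ap.\tag{7}$$
So $A(P)$ spans $X/W$, the dimension $k$ is finite, and $A(D)$ is bounded. By (7), a linear functional that is non-negative on $A(D)$ vanishes there, and is therefore zero. Since $A(D)$ is convex, $0$ is an interior point of it.

Let $D=\Delta$ and $\xi_n\to\xi$, with corresponding points $p_n\in P$. Every subsequence has a further subsequence along which $p_n\to p\in P$. Since $F$ is closed, $(1-\theta)p+\theta\xi\in F$. Since $A$ is continuous on the polytope $P$, (7) gives $A\xi_n\to A\xi$ along that subsequence. Hence $A$ is continuous on $\Delta$.

*Step 2: if $k\ge d$, then $k=d$ and $F\cap D=W\cap D$.* Let $\xi\in W\cap D$. Put $P'=\operatorname{conv}(P\cup\{\xi\})$ and $L=\operatorname{span}(P'-P')$. Applying (6) to a point of $\operatorname{ri}P'$ shows that $F\cap\operatorname{ri}P'\neq\emptyset$. In particular $P'$ meets $W$, so $A(L)=X/W$. We can thus choose a $d$-dimensional subspace $E\subseteq L$ with $E\cap W=\{0\}$.

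Lemma 13 applies at every $\phi\in F\cap\operatorname{ri}P'$. For each $\psi\in P'$ near $\phi$ it gives $e\in E$ with $\psi+e\in F\cap P'\subseteq W$. This has two consequences.

- We have $A(\psi-\phi)=-Ae\in A(E)$. The differences $\psi-\phi$ fill a neighbourhood of $0$ in $L$. So $A(L)=A(E)$ and $k=d$.
- If $\psi\in W$, then $e\in E\cap W=\{0\}$, and so $\psi\in F$.

Hence $F\cap\operatorname{ri}P'$ is non-empty, open and closed in the convex set $W\cap\operatorname{ri}P'$. The two sets are therefore equal. So $F$ contains the half-open segment $[\phi,\xi)$, and by closedness it contains $\xi$. This step also proves $k\le d$ in general.

*Step 3: if $F\cap D=W\cap D$, then $k=d$.* The map $\Lambda\circ f:\partial B\to\mathbb R^d\setminus\{\gamma\}$ is homotopic to the inclusion along straight lines. In particular $f(z)\notin F$ for $z\in\partial B$, so
$$Af(z)\ne0\qquad\text{for }z\in\partial B.\tag{8}$$
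Thus $k\ge1$. Suppose $k<d$.

Choose $\phi\in F\cap\operatorname{ri}P$ and a linear right inverse $\sigma:X/W\to\operatorname{span}(P-P)$ of $A$. Both exist as in Step 2. Choose an open ball $O$ around $0$ in $X/W$ with $\phi+\sigma(O)\subseteq P$, and $s>0$ with $sAf(B)\subseteq O$. Put $f'(z)=\phi+\sigma(sAf(z))$.

For $z\in\partial B$, the segment from $f(z)$ to $f'(z)$ lies in $P$. The map $A$ sends it to positive multiples of $Af(z)$, so it avoids $F$. Hence the inclusion $\partial B\to\mathbb R^d\setminus\{\gamma\}$ is homotopic to $\Lambda\circ f'$.

But $\Lambda\circ f'$ factors through the map $u\mapsto\Lambda(\phi+\sigma u)$ from $O\setminus\{0\}$ to $\mathbb R^d\setminus\{\gamma\}$. The space $O\setminus\{0\}$ is homotopy equivalent to $S^{k-1}$, so its homology vanishes in degree $d-1$. The inclusion is non-zero on homology in that degree. This is a contradiction.

*Step 4: claim 3.* Let $k=d$, so that (8) holds. Fix $\phi\in F\cap D$ and $\varepsilon\in(0,1)$, and put
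$$G_t(z)=\Lambda\big((1-t)\phi+tf(z)\big),\qquad t\in[\varepsilon,1].$$
The argument of $\Lambda$ lies in $D$, and $A$ maps it to $tAf(z)$. By (8), $G_t\ne\gamma$ on $\partial B$. So $G_\varepsilon$ has the same degree at $\gamma$ as $G_1$, namely $1$. It therefore attains all $c$ near $\gamma$, and for these $c$ we have $\operatorname{dist}_{\mathrm{TV}}(\phi,\Lambda^{-1}(c))\le2\varepsilon$. ∎

To pass from equations to domination we use the usual multiplier argument, as in Clerico (2024).

**Lemma 15 (Multipliers).** *Let $D\subseteq\Delta$ be convex, and let $A:D\to\mathbb R^d$ be affine with $0\in\operatorname{int}A(D)$. Let $g\in C(\mathcal Y)$ satisfy $\langle\phi,g\rangle\le0$ whenever $A\phi=0$. Then some $\alpha\in\mathbb R^d$ satisfies $\langle\phi,g\rangle\le\alpha\cdot A\phi$ for all $\phi\in D$.*

*Proof.* The function $v(z)=\sup\{\langle\phi,g\rangle:\phi\in D,\ A\phi=z\}$ is finite and concave on $A(D)$, and $v(0)\le0$. Take for $\alpha$ a supergradient at the interior point $0$. ∎

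### 3.7 Proof of Theorem 4: Generic Forecasts

We define $Z$ as in the generic continuity theorem of Fort (1951). Since $L^1(\mu)$ is separable, $\Delta_\mu$ has a countable subset that is dense in total variation. This subset is also $\rho$-dense in $\Delta$. Let $\mathcal U$ consist of the closed balls in $\Delta$, for either metric, with centres in this subset and positive rational radii.

Every $U\in\mathcal U$ is compact, because the total variation norm is weak\* lower semicontinuous. So $\Gamma(U)=\bigcup_{\phi\in U}\Gamma(\phi)$ is compact, and its boundary in $\mathbb R^d$ is compact and nowhere dense. Put
$$Z=\bigcup_{U\in\mathcal U}\partial\,\Gamma(U).$$
Fix $\gamma\in\mathcal V_0\setminus Z$. Then for every $U\in\mathcal U$,
$$F_\gamma\cap U\ne\emptyset\quad\Longrightarrow\quad F_c\cap U\ne\emptyset\ \text{ for all }c\text{ near }\gamma.\tag{9}$$
Let $\Lambda$ be the map of Lemma 11. Proposition 14 applies to it with $D=\Delta_\mu$ and $F=F_\gamma$.

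*The identification function.* Each $\phi\in F_\gamma\cap\Delta_\mu$ lies in arbitrarily small total variation balls from $\mathcal U$. By (9), Lemma 10 applies with $S=F_\gamma\cap\Delta_\mu$. It gives $F_\gamma\cap\Delta_\mu=W\cap\Delta_\mu$, so $k=d$ by Proposition 14.

Identify $X/W$ with $\mathbb R^d$ and $X$ with $L^1(\mu)$. Since $A$ is bounded on $\Delta_\mu$, it is a bounded linear map on $L^1(\mu)$. Hence $A\phi=\langle\phi,\nu_\gamma\rangle$ for a bounded measurable $\nu_\gamma:\mathcal Y\to\mathbb R^d$. This proves (1).

*Density of $F_\gamma\cap\Delta_\mu$ in $F_\gamma$.* Let $\phi\in F_\gamma$, and let $O$ be the open $\rho$-ball of radius $\varepsilon$ around $\phi$. Choose $U\in\mathcal U$ that contains $\phi$ and has $\rho$-diameter less than $\varepsilon/2$. By (9) and Lemma 11, $\Lambda^{-1}(c)$ meets $O$ for all $c$ near $\gamma$. That is, $\gamma\in\operatorname{int}\Lambda(O)$.

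The convex set $O\cap\Delta_\mu$ has a closure that contains $O$. Lemma 12, applied to this set, gives a point of $F_\gamma$ in $O\cap\Delta_\mu$.

*The available gambles.* Let $g\in\mathcal G_\gamma$. Lemma 15 gives $\alpha$ with $\langle\phi,g-\alpha\cdot\nu_\gamma\rangle\le0$ for all $\phi\in\Delta_\mu$. So $g\le\alpha\cdot\nu_\gamma$ almost everywhere.

Conversely, this inequality gives $\langle\phi,g\rangle\le0$ on $F_\gamma\cap\Delta_\mu$. By density and the continuity of $g$, the same holds on $F_\gamma$. This proves (2). ∎

### 3.8 Proof of Theorem 5: A Fixed Forecast

Apply Proposition 14 with $D=\Delta$ to the map $\Lambda$ of Lemma 11. This gives $k(\gamma)\le d$ and (b)$\Leftrightarrow$(c). Its third claim, with Lemma 11, gives (c)$\Rightarrow$(d). Lemma 10 with $S=F_\gamma$ gives (d)$\Rightarrow$(b).

*(b)–(d) imply (a).* Identify $X/W$ with $\mathbb R^d$ and put $\nu_\gamma(y)=A\delta_y$. This function is continuous because $A$ is continuous on $\Delta$. The identity $A\phi=\langle\phi,\nu_\gamma\rangle$ holds for finitely supported $\phi\in\Delta$, and by density for all $\phi\in\Delta$. Hence $F_\gamma=\{\phi\in\Delta:\langle\phi,\nu_\gamma\rangle=0\}$.

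So every gamble below some $\alpha\cdot\nu_\gamma$ is available. Lemma 15, evaluated at Dirac measures, gives the reverse inclusion.

*(a) implies (b).* The gambles $\ell_\gamma-\ell_c$ are available, so
$$F_\gamma=\{\phi\in\Delta:\langle\phi,g\rangle\le0\text{ for all }g\in\mathcal G_\gamma\}.$$
Under (a), this is the set where $\langle\phi,\nu_\gamma\rangle=0$.

*(a)–(d) imply (e).* Take $\nu_\gamma$ as constructed above. Its components are linearly independent because $A$ is onto. By (4), every $h\in\mathcal T_\gamma$ annihilates $W=\ker A$. So $h=\alpha\cdot\nu_\gamma$ for some $\alpha$.

Conversely, let $g=\alpha\cdot\nu_\gamma$ and $\varepsilon>0$. Theorem 3 gives $\beta\ge0$ and $c$ with $\beta(\ell_\gamma-\ell_c)\ge g-\varepsilon$. By Lemma 9, for small $t$,
$$h:=\tfrac\beta t(\ell_\gamma-\ell_{c_t})\ge g-\varepsilon\qquad\text{and}\qquad|c_t-\gamma|<\varepsilon.$$
Both $h$ and $-g$ are available. So (3) gives $\|h-g\|\le\varepsilon/\tau$, and hence $g\in\mathcal T_\gamma$.

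*(e) implies (c).* We have $\mathcal T_\gamma\subseteq\mathcal G_\gamma$. A linear space of available gambles annihilates $F_\gamma$, so $k(\gamma)\ge d$. ∎

*Proof of Corollary 6.* We use the classical argument for singular points of convex sets (cf. Anderson and Klee, 1952). Identify gambles and measures with $\mathbb R^{|\mathcal Y|}$. The nearest-point map $\Pi$ onto the closed convex set $\operatorname{spr}(\ell)$ is $1$-Lipschitz. It sends all of $C_\gamma=\ell_\gamma-\mathbb R_{\ge0}F_\gamma$ to $\ell_\gamma$.

If (c) fails, the convex set $C_\gamma$ has codimension $k(\gamma)\le d-1$. Choose a coordinate subspace $E$ complementary to $\operatorname{span}F_\gamma$. For a rational point $q$ close to a relative interior point of $C_\gamma$, the affine space $q+E$ meets $C_\gamma$. So $\ell_\gamma\in\Pi(q+E)$ with $\dim E\le d-1$, and there are only countably many pairs $(q,E)$. ∎

*Proof of Corollary 7.* For $\phi\in F_\gamma$, the expected loss has an interior minimum at $\gamma$. So the $d$ independent partial derivatives annihilate $F_\gamma$, which gives (c). They lie in the $d$-dimensional annihilator $\{\alpha\cdot\nu_\gamma:\alpha\in\mathbb R^d\}$ of $W$, and hence form a basis of it. ∎

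### 3.9 On the Number of Calibration Gambles

Fewer than $d$ equations never suffice at $\gamma\in\mathcal V_0$. Let $D$ be $\Delta$ or $\Delta_\mu$, and suppose $F_\gamma\cap D=W'\cap D$ for a subspace $W'\subseteq X$. Then $W\subseteq W'$, and $W$ has codimension $d$ by Proposition 14.

Let $w=w^+-w^-\in W'$. By (6), some non-negative $m\in X$ puts $w^-+m$ in the cone generated by $F_\gamma\cap D$. The non-negative measure $w^++m$ lies in $W'$, and hence in the same cone. So $w\in W$, and $W'=W$.

In particular, for $d\ge2$ no real-valued identification function exists at any point of $\mathcal V_0$. Theorems 4 and 5 then cover forecasts to which the original duality cannot apply.

## 4 Related Work

### 4.1 Testing Forecasts

**Available gambles and e-variables.** Theorem 3 and the duality we extend are due to Derr and Williamson (2024). They remove the closure on the calibration side for finite $\mathcal Y$. Clerico (2024) and Larsson et al. (2025, Theorems 3.1 and 3.10) obtain closure-free descriptions on general outcome spaces for hypotheses given by finitely many moment constraints. Clerico (2026) treats the sequential case.

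Once the equations are known, the passage to domination is therefore not new. Our contribution is to derive the equations from the loss, to count them, and to show that they determine the available gambles of the whole level set.

### 4.2 Elicitation and Identification of Properties

**Existence of identification functions.** The closest results are the scalar theorems of Lambert et al. (2008) and Steinwart et al. (2014). Theorem 4 is a counterpart, for all $d$ and for set-valued properties, of their implication from elicitability to identifiability. Condition (c) of Theorem 5 plays the role of their local non-constancy. The hypotheses are not nested: they assume continuity of the property rather than of the loss, and they also prove a converse.

For $d\ge2$, Frongillo and Kash (2015) show that the scalar equivalence fails. Frongillo and Kash (2021) obtain identifiability for differentiable, Lipschitz, strictly convex losses.

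**First-order conditions.** Osband's principle relates the gradient of a loss to a given identification function (Osband, 1985; Fissler and Ziegel, 2016). Dimitriadis et al. (2022) describe all identification functions starting from one with zero in the interior of its range of expectations. They also deduce that fewer components cannot work. In Proposition 14 this interiority is a conclusion.

Fissler and Ziegel (2019) exclude spurious local minima of the expected loss under regularity conditions. Corollary 7 excludes spurious stationary points of any kind, wherever the gradient has full rank.

**Tangent spaces.** Jia (2026, Lemma 7) assumes identifiability, unique minimizers and finitely many outcomes. From these, Jia derives a smooth manifold of loss coefficients whose tangent spaces annihilate the level sets. This is related to our implication (b)$\Rightarrow$(e). Step 2 of Proposition 14 has a smooth analogue in the fact that the rulings of a developable hypersurface extend to the boundary (Hartman and Nirenberg, 1959).

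## 5 Conclusion

For continuous losses with convex superprediction set, identifiability is a consequence of elicitability at generic interior admissible forecasts, in every dimension. At these forecasts, a $d$-dimensional space of calibration gambles dominates every available gamble almost everywhere. Whether it does so pointwise, with continuous gambles, is decided by the codimension of the level set.

### 5.1 Future Work

We have not found a calibration-type description at the exceptional forecasts. It is natural to ask whether the undominated gambles there are limits of calibration gambles at nearby forecasts. We also leave open the converse question of which identifiable vector-valued properties are elicitable.

## Appendix A. Proofs for Section 2

*Proof of Proposition 2.* Suppose $\ell_{c'}\le\ell_c$, and take $\phi\in F_c$. Then $c'\in\Gamma(\phi)$, so $c'=c$. This gives injectivity and the admissibility of every forecast.

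The convexity claim is familiar for continuous proper losses (see Williamson et al., 2016). It suffices to show that every convex combination $h$ of loss functions $\ell_c$ lies in $\operatorname{spr}(\ell)$. The continuous function $u(\phi)=\min_c\langle\phi,\ell_c-h\rangle$ is non-positive. Let $\phi$ maximize it, with value $m\le0$.

For $y\in\mathcal Y$ and $t\in(0,1]$, put $\phi_t=(1-t)\phi+t\delta_y$ and $c_t=\Gamma(\phi_t)$. Then
$$m\ge u(\phi_t)\ge(1-t)m+t(\ell_{c_t}-h)(y),$$
so $(\ell_{c_t}-h)(y)\le m\le0$. The map $\Gamma$ is single-valued with closed graph and compact range, so it is continuous. Letting $t\to0$ gives $\ell_{\Gamma(\phi)}\le h$. ∎

*Proof of Theorem 3.* Let $C$ be the set under the closure. It lies in the closed set $\mathcal G_\gamma$. It is a convex cone because $\operatorname{spr}(\ell)$ is convex, so its weak and norm closures agree.

If $g\notin\operatorname{cl}C$, the Hahn–Banach theorem gives $m\in\operatorname{ca}(\mathcal Y)$ with $\langle m,g\rangle>0$ and $\langle m,h\rangle\le0$ for all $h\in C$. Since $C$ contains all non-positive gambles, $m\ge0$. Since it contains all gambles $\ell_\gamma-\ell_c$, we have $m/m(\mathcal Y)\in F_\gamma$. Hence $g\notin\mathcal G_\gamma$. ∎
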